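\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PerMA}{\mathsf{PerMA}}
\newcommand{\PerDL}{\mathsf{PerDL}}

\title{A Nearest-Point Proof of Convergence\\ for Personalized Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence of \textit{Personalized Matching and Averaging} ($\PerMA$), the algorithm of Liang, Shi, Al Kontar, and Fattahi for learning global and local dictionaries. We view a dictionary as the collection of its columns and their negatives. A client's alignment step is then a Euclidean nearest-point query, and one line of inequalities settles its permutation, its signs, and the uniqueness of both. The global and local convergence bounds follow together, with the original constants. The same viewpoint removes the case analysis from the guarantee for the initial matching. We also make explicit a hypothesis missing from the original statement: the error floors must lie inside the basins of attraction. We show that the statement is false whenever this hypothesis fails, so our proof covers every choice of parameters for which it is true.
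\end{abstract}

\section{Introduction}
Given a data matrix $\bY$, \textit{dictionary learning} (DL) looks for a factorization $\bY=\bD\bX$ with $\bX$ sparse. The matrix $\bD$ is the \textit{dictionary}, and its columns are \textit{atoms}. In the \textit{personalized} problem ($\PerDL$) of \citet{liang2023}, several clients hold separate datasets whose dictionaries have a block of atoms in common. Their algorithm $\PerMA$ alternates between one DL iteration at each client and an average of the common block at a server. Their main result \citep[Theorem~2]{liang2023} says that the common block converges with the mean of the clients' rates, while each private block converges at its owner's rate.

The difficulty is that a client may return its atoms in any order and with any signs, so one must show that the server averages the right vectors. The original analysis proves a triangle inequality for a distance modulo signed permutations and normalizes the permutations of the iterates. It then compares an upper bound for the correct match with lower bounds for the incorrect ones. However, a distance modulo signs does not record which sign was selected, so a complete argument of this kind needs a further step for the signs.

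In this paper, we keep both signs of every atom as separate points of $\R^d$. A wrong sign is then just a wrong atom. We examine only the match that the algorithm makes, and show that the true atoms behind it are too close to be different. Our contributions are as follows:

\begin{itemize}
\item[-] {\it A short convergence proof:} Theorem~\ref{thm:main} follows from a lemma with a one-line computation and a single induction (Appendix~\ref{app:main}). The proof uses no lemma on permutation-invariant distances, no normalization of permutations, and no result on the initial matching. It includes the signs, possible ties, and the local bound, which the original argument does not write out.
\item[-] {\it Initial matching without cases:} We also reprove the companion guarantee \citep[Theorem~1]{liang2023}. One estimate along the selected path replaces the classification of all competing paths (Appendix~\ref{app:match}).
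\item[-] {\it The exact range of validity:} The original statement places no bound on the clients' statistical errors, although its proof needs the iterates to stay in the basins of attraction. We identify the required bound and show that it cannot be weakened (Theorem~\ref{thm:sharp}). The convergence proof does not depend on this last result.
\end{itemize}

\subsection{Related Works}
\paragraph{Dictionary Learning \& Personalization}
Local convergence guarantees for DL on a single dataset were given by \citet{arora2015} and \citet{agarwal2016}. Shared and individual components have been separated in PCA \citep{shi2024} and, under a different model, in convolutional DL \citep{roques2025}. The work closest to ours is \citet{liang2023}, which contains the only earlier analysis of $\PerMA$ that we know of. The model, the algorithm, the bounds in Theorems~\ref{thm:match} and~\ref{thm:main}, and the plan of verifying the matching before averaging are all theirs. We also reuse their estimate for the length of a correct path, which we rederive. None of their results is assumed.

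\paragraph{Alignment \& Averaging}
\citet{garber2017} align the signs of local eigenvectors with a reference before averaging. \citet{tian2024} treat label permutations in federated mixture models. For federated ICA, \citet{bing2025} resolve permutations and signs in two separate stages. The geometry in our Lemma~\ref{lem:near} is folklore: clusters of radius $\eta$ whose centers are more than $4\eta$ apart are strictly separated in the sense of \citet{balcan2008}. What we add is the observation that this fact, applied to signed atoms, supplies every alignment statement needed in a round of $\PerMA$.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\bD_{(j)}$ for column $j$ of $\bD$. If $\bD$ has $r$ columns, then $\pm\bD$ denotes the family of its $2r$ \textit{signed columns} $\pm\bD_{(j)}$, indexed by sign and position. For vectors, $d_2(\bu,\bv)=\min\{\|\bu-\bv\|,\|\bu+\bv\|\}$. A bar denotes the mean over clients, as in $\bar\rho=\frac1N\sum_i\rho_i$.

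\section{$\PerDL$: Model and Assumptions}
Each of $N\ge2$ clients observes
\[
\bY_i=\bD_i^*\bX_i^*,\qquad \bD_i^*=\begin{bmatrix}\bD^{g*}&\bD_i^{l*}\end{bmatrix},
\]
where $\bD^{g*}$ holds $r^g\ge1$ \textit{global} atoms and $\bD_i^{l*}$ holds $r_i^l\ge1$ \textit{local} atoms. True atoms are unit vectors in $\R^d$. Their estimates need not be.

\begin{assumption}[$\mu$-incoherency]\label{as:inc}
For some $0<\mu<\sqrt d$, any two different columns of the same $\bD_i^*$ have inner product at most $\mu/\sqrt d$ in absolute value.
\end{assumption}

Two different signed atoms $\ba,\bb$ of a client therefore satisfy $\langle\ba,\bb\rangle\le\mu/\sqrt d$, and this includes the case $\bb=-\ba$. Hence
\begin{equation}\label{eq:sep}
\|\ba-\bb\|\ge\gamma:=\sqrt{2-2\mu/\sqrt d}\qquad\text{for all different }\ba,\bb\in\pm\bD_i^*.
\end{equation}

Errors are measured up to a signed permutation. We express the distances of \citet{liang2023} in terms of signed columns.

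\begin{definition}\label{def:pair}
Let $\bD^*,\bD\in\R^{d\times r}$. A \emph{pairing} of $\bD^*$ with $\bD$ is a bijection $\ba\mapsto\hat\ba$ from $\pm\bD^*$ to $\pm\bD$ that commutes with change of sign. Equivalently, it is the map $\pm\bD^*_{(j)}\mapsto\pm(\bD\bPi)_{(j)}$ for a signed permutation matrix $\bPi$. Its \emph{error} is $\max_{\ba}\|\hat\ba-\ba\|$. The least error of a pairing is $d_{1,2}(\bD,\bD^*)$, and a pairing that attains it is \emph{optimal}. For an optimal pairing and $\ba=\bD^*_{(j)}$, we set $d_{2,(j)}(\bD,\bD^*)=\|\hat\ba-\ba\|$.
\end{definition}

The second assumption is needed only for the initial matching.

\begin{assumption}[$\beta$-identifiability]\label{as:id}
For some $0<\beta<1$, no unit vector is within distance $\beta$ of a signed local atom of every client.
\end{assumption}

\section{The Meta-algorithm $\PerMA$}\label{sec:alg}
The algorithm starts from estimates $\bD_i^{(0)}$ computed by the clients. The routine \texttt{global\_matching} turns them into a global block $\bD^{g,(0)}$ and local blocks $\bD_i^{l,(0)}$. In round $t=0,1,\dots$, client $i$ uses \texttt{local\_update} to produce $\bD_i^{g,(t+1)}$ and $\bD_i^{l,(t+1)}$, and the server sets
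\[
\bD^{g,(t+1)}=\frac1N\sum_{i=1}^N\bD_i^{g,(t+1)}.
\]

\subsection{Global Matching and Local Updates}\label{sec:sub}
We now recall the two routines. Ties may be broken arbitrarily in both.

\paragraph{Global matching.}
A \textit{path} is a choice of one column $\bv_i$ from each $\bD_i^{(0)}$, and its length is $\sum_{i<N}d_2(\bv_i,\bv_{i+1})$. The server performs $r^g$ extractions. In each, it selects a shortest path among the remaining columns, appends $\operatorname{sign}(\langle\bv_i,\bv_1\rangle)\bv_i$ to an initially empty matrix $\bD_i^{g,(0)}$ for every $i$, and removes the selected columns. At the end, $\bD^{g,(0)}=\frac1N\sum_i\bD_i^{g,(0)}$, and the columns left to client $i$ form $\bD_i^{l,(0)}$.

\begin{theorem}[Correctness of \texttt{global\_matching}]\label{thm:match}
Let Assumptions~\ref{as:inc} and~\ref{as:id} hold. If $d_{1,2}(\bD_i^{(0)},\bD_i^*)\le\epsilon_i$ for all $i$ and $4\sum_i\epsilon_i\le\min\{\gamma,\beta\}$, then
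\[
d_{1,2}\big(\bD^{g,(0)},\bD^{g*}\big)\le\bar\epsilon,\qquad
d_{1,2}\big(\bD_i^{l,(0)},\bD_i^{l*}\big)\le\epsilon_i\quad\text{for all } i.
\]
\end{theorem}

\paragraph{Local update.}
Client $i$ applies one iteration of its own DL algorithm $\cA_i$ to $[\bD^{g,(t)}\ \ \bD_i^{l,(t)}]$ and obtains a dictionary $\bD_i^+$. For each column $\bx$ of $\bD^{g,(t)}$, it selects a column $\bv$ of $\bD_i^+$ minimizing $d_2(\bx,\bv)$ and puts $\operatorname{sign}(\langle\bx,\bv\rangle)\bv$ in the corresponding position of $\bD_i^{g,(t+1)}$. The unselected columns form $\bD_i^{l,(t+1)}$. Since $\|\bx\mp\bv\|^2=\|\bx\|^2+\|\bv\|^2\mp2\langle\bx,\bv\rangle$, the choices of column and sign amount to a single rule:
\begin{equation}\label{eq:rule}
\text{replace each column of $\bD^{g,(t)}$ by the nearest member of $\pm\bD_i^+$.}
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}
The clients' algorithms enter only through the following property. We suppress their dependence on the data.

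\begin{definition}[\citealp{liang2023}]\label{def:lin}
Let $\delta,\psi>0$ and $0<\rho<1$. An algorithm $\cA$ with target $\bD^*$ is \emph{$(\delta,\rho,\psi)$-linearly convergent} if $d_{1,2}(\bD,\bD^*)\le\delta$ implies
\[
d_{2,(j)}\big(\cA(\bD),\bD^*\big)\le\rho\, d_{2,(j)}(\bD,\bD^*)+\psi\qquad\text{for all } j.
\]
\end{definition}

Let client $i$ have parameters $(\delta_i,\rho_i,\psi_i)$, and put $\delta_{\min}=\min_i\delta_i$. The definition says nothing about $\cA_i$ outside its basin of radius $\delta_i$. We therefore ask that the error floors $\psi_i/(1-\rho_i)$ and $\bar\psi/(1-\bar\rho)$ lie inside the basins:
\begin{equation}\label{eq:basin}\tag{B}
\rho_i\delta_i+\psi_i\le\delta_i\quad\text{for all } i,\qquad\qquad \bar\rho\,\delta_{\min}+\bar\psi\le\delta_{\min}.
\end{equation}

\begin{theorem}[Convergence of $\PerMA$]\label{thm:main}
Let Assumption~\ref{as:inc} hold. Let each $\cA_i$ be $(\delta_i,\rho_i,\psi_i)$-linearly convergent with $4\delta_i<\gamma$, and assume~\eqref{eq:basin}. If
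\begin{equation}\label{eq:init}
d_{1,2}\Big(\frac1N\sum_{i=1}^N\bD_i^{g,(0)},\bD^{g*}\Big)\le\delta_{\min},\qquad
d_{1,2}\big(\bD_i^{l,(0)},\bD_i^{l*}\big)\le\delta_i\quad\text{for all } i,
\end{equation}
then for all $t\ge0$ and all $i$,
\begin{align}
d_{1,2}\big(\bD^{g,(t+1)},\bD^{g*}\big)&\le\bar\rho\; d_{1,2}\big(\bD^{g,(t)},\bD^{g*}\big)+\bar\psi,\label{eq:global}\\
d_{1,2}\big(\bD_i^{l,(t+1)},\bD_i^{l*}\big)&\le\rho_i\, d_{1,2}\big(\bD_i^{l,(t)},\bD_i^{l*}\big)+\psi_i.\label{eq:local}
\end{align}
\end{theorem}

The initial condition and the conclusions are those of \citet[Theorem~2]{liang2023}. The remaining hypotheses differ in two ways.

\paragraph{A weaker separation requirement.}
The original statement requires Assumption~\ref{as:id} and $4\sum_i\delta_i\le\min\{\gamma,\beta\}$. Since $N\ge2$ and all $\delta_i$ are positive, this implies our requirement $4\delta_i<\gamma$, which involves neither $\beta$ nor the number of clients.

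\paragraph{An unavoidable basin condition.}
The original statement omits~\eqref{eq:basin}. Its proof instead takes for granted that the input and output of each $\cA_i$ are within $\delta_i$ of the truth in every round. Our proof uses~\eqref{eq:basin} only to secure these bounds, so it applies equally if one prefers to assume them directly. As a condition on the parameters, \eqref{eq:basin} excludes no valid case.

\begin{theorem}[Necessity of the basin condition]\label{thm:sharp}
Fix any true dictionaries satisfying Assumptions~\ref{as:inc} and~\ref{as:id}, and any parameters with $4\sum_i\delta_i\le\min\{\gamma,\beta\}$ that violate~\eqref{eq:basin}. Then there are $(\delta_i,\rho_i,\psi_i)$-linearly convergent algorithms and initial dictionaries satisfying~\eqref{eq:init} such that~\eqref{eq:local} fails for some client at $t=1$.
\end{theorem}

Such parameters exist. For orthonormal $\bu_1,\bu_2,\bu_3$, take $\bD_1^*=[\bu_1\ \bu_2]$ and $\bD_2^*=[\bu_1\ \bu_3]$, with $\gamma=1$, $\beta=\rho_i=1/2$, and $\delta_i=\psi_i=1/16$.

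\section{Conclusion and Future Directions}
On signed atoms, a round of $\PerMA$ consists of a contraction, a nearest-point query, and an average. This description yields a short proof of convergence over the whole range of parameters in which the guarantee is valid. The rounds tolerate errors of order $\gamma$ for any number of clients, whereas Theorem~\ref{thm:match} constrains the sum of the initial errors. A natural next step is to study initial matching rules whose tolerance does not shrink with $N$.

\begin{thebibliography}{9}
\bibitem[Agarwal et~al.(2016)]{agarwal2016}
Agarwal, A., Anandkumar, A., Jain, P., and Netrapalli, P. (2016).
Learning sparsely used overcomplete dictionaries via alternating minimization.
\textit{SIAM Journal on Optimization}, 26(4).

\bibitem[Arora et~al.(2015)]{arora2015}
Arora, S., Ge, R., Ma, T., and Moitra, A. (2015).
Simple, efficient, and neural algorithms for sparse coding.
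In \textit{Conference on Learning Theory}.

\bibitem[Balcan et~al.(2008)]{balcan2008}
Balcan, M.-F., Blum, A., and Vempala, S. (2008).
A discriminative framework for clustering via similarity functions.
In \textit{ACM Symposium on Theory of Computing}.

\bibitem[Bing et~al.(2025)]{bing2025}
Bing, X., Jin, D., and Zhang, Y. (2025).
Federated independent component analysis via spectral alignment and robust aggregation.
arXiv:2505.20532.

\bibitem[Garber et~al.(2017)]{garber2017}
Garber, D., Shamir, O., and Srebro, N. (2017).
Communication-efficient algorithms for distributed stochastic principal component analysis.
In \textit{International Conference on Machine Learning}. arXiv:1702.08169.

\bibitem[Liang et~al.(2023)]{liang2023}
Liang, G., Shi, N., Al~Kontar, R., and Fattahi, S. (2023).
Personalized dictionary learning for heterogeneous datasets.
In \textit{Advances in Neural Information Processing Systems 36}. Statements and proofs are cited from arXiv:2305.15311.

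\bibitem[Roques et~al.(2025)]{roques2025}
Roques, A., Gruffaz, S., Kim, K., Oliviero-Durmus, A., and Oudre, L. (2025).
Personalized convolutional dictionary learning of physiological time series.
In \textit{International Conference on Artificial Intelligence and Statistics}. arXiv:2503.07687.

\bibitem[Shi and Al~Kontar(2024)]{shi2024}
Shi, N. and Al~Kontar, R. (2024).
Personalized PCA: Decoupling shared and unique features.
\textit{Journal of Machine Learning Research}, 25.

\bibitem[Tian et~al.(2024)]{tian2024}
Tian, Y., Weng, H., and Feng, Y. (2024).
Towards the theory of unsupervised federated learning: Non-asymptotic analysis of federated EM algorithms.
In \textit{International Conference on Machine Learning}. arXiv:2310.15330.
\end{thebibliography}

\clearpage
\appendix

\section{Proofs of Theorems}
The proofs of Theorems~\ref{thm:match} and~\ref{thm:main} are independent of each other.

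\subsection{Proof of Theorem~\ref{thm:match}}\label{app:match}
Put $E=\sum_i\epsilon_i$, and fix an optimal pairing of each $\bD_i^*$ with $\bD_i^{(0)}$. We claim that every extraction removes and averages the $N$ partners of a single signed global atom.

Assume this for the earlier extractions. The partners of some global atom are then all still present, and they form a path of length at most $\sum_{i<N}(\epsilon_i+\epsilon_{i+1})\le2E$. The selected path $\bv_1,\dots,\bv_N$ is no longer. Set $\bx_1=\bv_1$, and choose $\bx_i=\pm\bv_i$ successively so that its length equals $\sum_{i<N}\|\bx_i-\bx_{i+1}\|$. Let $\ba_i\in\pm\bD_i^*$ be paired with $\bx_i$. For $i\ne k$,
\[
\|\ba_i-\ba_k\|\le\epsilon_i+\|\bx_i-\bx_k\|+\epsilon_k\le3E<\min\{\gamma,\beta\}.
\]
By Assumption~\ref{as:id} applied to the unit vector $\ba_1$, some $\ba_k$ is global. It belongs to every $\pm\bD_i^*$, so~\eqref{eq:sep} gives $\ba_i=\ba_k$ for all $i$. Every $\bx_i$ is within $\epsilon_i\le\beta/4<1/4$ of this unit vector, whence $\langle\bx_i,\bx_1\rangle\ge1-\frac14-\frac14-\frac1{16}>0$. The $\bx_i$ are therefore exactly the vectors that the server averages, which proves the claim.

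Removed columns cannot be selected again, so the $r^g$ extractions use each global atom once, up to sign. Each average is within $\bar\epsilon$ of its atom, and the columns left to client $i$ are the partners of its local atoms. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{lemma}[Nearest signed column]\label{lem:near}
Let $\ba\mapsto\hat\ba$ be a pairing of $\bD_i^*$ with $\bD$ of error at most $\eta<\gamma/4$. If $\ba\in\pm\bD_i^*$ and $\|\bx-\ba\|\le\eta$, then $\hat\ba$ is the unique member of $\pm\bD$ nearest to $\bx$. In particular, this pairing is the unique optimal one.
\end{lemma}
\begin{proof}
If $\hat\bb$ is nearest to $\bx$, then
\[
\|\ba-\bb\|\le\|\ba-\bx\|+\|\bx-\hat\bb\|+\|\hat\bb-\bb\|\le\eta+\|\bx-\hat\ba\|+\eta\le4\eta<\gamma,
\]
so $\bb=\ba$ by~\eqref{eq:sep}. Taking $\bx=\ba$ shows that only one pairing has error at most $\eta$.
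\end{proof}

Fix $t$, and write $e=d_{1,2}(\bD^{g,(t)},\bD^{g*})$ and $e_i=d_{1,2}(\bD_i^{l,(t)},\bD_i^{l*})$. Assume inductively that $e\le\delta_{\min}$ and $e_i\le\delta_i$ for all $i$. For $t=0$ this is~\eqref{eq:init}.

Choose an optimal pairing for the global block and one for each local block. For client $i$, they combine into a pairing $\ba\mapsto\hat\ba$ of $\bD_i^*$ with the input of $\cA_i$. Its error is at most $\delta_i$, so it is the optimal pairing by Lemma~\ref{lem:near}. Definition~\ref{def:lin} and~\eqref{eq:basin} now give a pairing $\ba\mapsto\ba_i^+$ of $\bD_i^*$ with the output $\bD_i^+$ such that
\begin{equation}\label{eq:step}
\|\ba_i^+-\ba\|\le\rho_i\|\hat\ba-\ba\|+\psi_i\le\delta_i\qquad\text{for all }\ba\in\pm\bD_i^*.
\end{equation}
Apply Lemma~\ref{lem:near} to this pairing with $\bx=\hat\ba$. It shows that rule~\eqref{eq:rule} replaces each column $\hat\ba$ of $\bD^{g,(t)}$ by $\ba_i^+$.

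The server thus replaces $\hat\ba$ by $\frac1N\sum_i\ba_i^+$, which is within $\bar\rho e+\bar\psi$ of $\ba$ by~\eqref{eq:step}. This is~\eqref{eq:global}. The signed columns left to client $i$ are the $\ba_i^+$ with $\ba$ local, and each is within $\rho_ie_i+\psi_i$ of $\ba$ by~\eqref{eq:step}. This is~\eqref{eq:local}. By~\eqref{eq:basin}, the new errors are again at most $\delta_{\min}$ and $\delta_i$, which closes the induction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}
We start on the boundary of the basins and let the first round push one client out. Condition~\eqref{eq:basin} holds with $s\psi_i$ in place of $\psi_i$ exactly when $s\le s_0$, for some $s_0\in(0,1)$. Put $\psi_i'=s\psi_i$ with $s\in(s_0,1)$. Since $\delta_i<\gamma/4$, we can take $s$ so close to $s_0$ that $\rho_i\delta_i+\psi_i'<\gamma/4$ for all $i$. Write
\[
\bD_i(p,q)=\begin{bmatrix}(1+p)\bD^{g*}&(1+q)\bD_i^{l*}\end{bmatrix}.
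\]
For $0\le p,q<\gamma/4$, Lemma~\ref{lem:near} shows that the optimal pairing of $\bD_i^*$ with this matrix has error $p$ on global atoms and $q$ on local atoms. Set $\bD_i^{(0)}=\bD_i(\delta_{\min},\delta_i)$, and for $M>1$ define
\[
\cA_i(\bD)=
\begin{cases}
\bD_i(\rho_i\delta_{\min}+\psi_i',\ \rho_i\delta_i+\psi_i')&\text{if $\bD$ is a signed permutation of $\bD_i^{(0)}$,}\\
\bD_i^*&\text{for every other $\bD$ with $d_{1,2}(\bD,\bD_i^*)\le\delta_i$,}\\
M\bD_i^*&\text{if $d_{1,2}(\bD,\bD_i^*)>\delta_i$.}
\end{cases}
\]
Because $\psi_i'\le\psi_i$, this algorithm is $(\delta_i,\rho_i,\psi_i)$-linearly convergent.

By the claim in Appendix~\ref{app:match} with $\epsilon_i=\delta_i$, global matching returns $(1+\delta_{\min})\bD^{g*}$ and $(1+\delta_i)\bD_i^{l*}$, up to signed permutations. Hence~\eqref{eq:init} holds. All errors in round $0$ are below $\gamma/4$, so its matches are correct by Lemma~\ref{lem:near}. Up to signed permutations of the two blocks, the input of client $i$ in round $1$ is therefore
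\[
\bD_i\big(\bar\rho\,\delta_{\min}+s\bar\psi,\ \rho_i\delta_i+s\psi_i\big).
\]
As $s>s_0$, one of these two arguments exceeds $\delta_i$ for some client $i$. That client outputs $M\bD_i^*$. The signed column of this output nearest to a positive multiple of a signed atom $\ba$ is $M\ba$, so the client's new local block is $M\bD_i^{l*}$. At $t=1$, the left side of~\eqref{eq:local} is thus at least $M-1$, while the right side does not depend on $M$. The inequality fails for large $M$. \hfill$\square$

\end{document}
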